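\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}

\title{Exact Thinning Relations and Ginibre Bounds for the two-dimensional Dyson Gas at Real Values of $\Gamma\geq 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact relations between finite two-dimensional one-component plasmas (2dOCP) at different temperatures are proved for every real coupling $\Gamma\geq2$. If $m\geq\Gamma/2$ is an integer, the plasma of $N$ charges at coupling $\Gamma$ on the hard or soft disk is obtained by deleting particles from the plasma of $mN$ charges at coupling $\Gamma/m$ with the same one-body weight. No particle is moved. The inclusion holds for every confining measure, and for $N\geq2$ we determine all couplings $\Gamma'\neq\Gamma$ and all particle numbers for which such a universal inclusion exists. The same method shows that, for all $N$ and all real $\Gamma\geq2$, the $n$-body density on the soft disk (the Dyson gas) with background density $\rho_b$ is at most $(\Gamma\rho_b/2)^n$ times the normalized Ginibre determinant raised to the power $\Gamma/2$. For $\Gamma\leq2$ the reverse inequality holds at fixed points as $N\to\infty$. It follows that for $\Gamma\geq2$ the excess energy of the Dyson gas lies within $Nk_BT\,[2+\log(\Gamma/4)]$ of the ground state energy. The proofs replace the monomial expansion of the Vandermonde determinant by an $L^p$ form of the Pauli principle.
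\\\\Key words: Coulomb gas, one-component plasma, Ginibre ensemble, stochastic domination
\end{abstract}

\section{Introduction}
The two-dimensional one-component plasma (2dOCP) consists of $N$ equal charges $Q$ that repel logarithmically in a uniform background of density $\rho_b$ and opposite sign. Up to an additive constant its potential energy is
\[
U_{inter}=Q^2\Big[\frac{\pi\rho_b}{2}\sum_{i=1}^N r_i^2-\sum_{1\leq i<j\leq N}\log r_{ij}\Big].
\]
On the \textit{hard disk} the charges are kept in a disk of area $N/\rho_b$. On the \textit{soft disk}, or \textit{Dyson gas}, there is no wall. The excess energy is $U_{exc}=\langle U_{inter}\rangle$ and the coupling is $\Gamma=Q^2/(k_BT)$. In the reduced positions $z=\sqrt{\pi\rho_b\Gamma/2}\;re^{i\theta}$ the Gibbs measure is
\begin{equation}\label{gas}
d\PP^{\sigma}_{N,\Gamma}=\frac{|\Delta_N(z_1,\ldots,z_N)|^{\Gamma}}{N!\,Z_{N,\Gamma}}\prod_{i=1}^Nd\sigma(z_i),
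\qquad \Delta_N=\prod_{i<j}(z_j-z_i),
\end{equation}
where $\sigma$ is the one-body weight
\begin{equation}\label{weight}
d\sigma_S(z)=\mathbf 1_{\{|z|^2<S\}}\,e^{-|z|^2}\frac{d^2z}{\pi},
\qquad S=N\Gamma/2\ \mbox{(hard disk)},\qquad S=\infty\ \mbox{(soft disk)}.
\end{equation}
We shall also use Eq.~(\ref{gas}) with an arbitrary \textit{confining measure} $\sigma$. This means a finite positive Borel measure on $\CC$ whose support is an infinite set and whose moments are all finite. Measures on a line or a circle give the $\beta$-ensembles of random matrix theory.

At $\Gamma=2$ the model is determinantal, and the Dyson gas is the spectrum of a Ginibre matrix \cite{Gin,Jan}. At even $\Gamma$, small systems can be solved by expanding $\Delta_N^{\Gamma/2}$ in monomials labelled by partitions $\mu$ \cite{TF}. In this way Salazar and T\'ellez \cite{ST} obtained the excess energy for odd $\Gamma/2$, together with the 2-body density
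\[
\rho^{(2)}_{N,\Gamma}=\Big(\frac{\pi\rho_b\Gamma}{2}\Big)^2\Big\langle\det\big[k_\mu(z_i,z_j)\big]_{i,j=1,2}+\mathbb S_\mu\Big\rangle_N .
\]
The bracket is an average over partitions, $k_\mu$ is the Ginibre kernel restricted to the orbitals of $\mu$, and $\mathbb S_\mu$ couples different partitions. Their formula suggests that the Ginibre ensemble still controls the plasma at stronger coupling. However, it requires an integer exponent, and its number of terms grows quickly with $N$. Our purpose is to find forms of this link that hold for every $N$ and every real $\Gamma\geq2$. We obtain two: an inclusion between configurations and an inequality between correlation functions.

Inclusions between gases at different temperatures are classical in one dimension. Every second eigenvalue of the circular orthogonal ensemble gives the circular symplectic ensemble \cite{MD}. For certain classical weights, Forrester \cite{For} showed that keeping every $r$-th point at coupling $2/r$ gives coupling $2r$. These decimations use the ordering of the points, which is absent in the plane. Without an ordering, Lyons \cite{Ly} proved that the determinantal measures of two nested subspaces can be coupled by inclusion, and Goldman \cite{Go} carried this over to the continuum. For the plasma, their theorem compares two gases that both have $\Gamma=2$. Different couplings have been compared on the line \cite{Ba}, but for the size of the largest eigenvalue and not for inclusion.

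The closest earlier result on correlation functions is due to Thoma \cite[Theorem 2]{Th}. For all $\Gamma>0$ and potentials with Laplacian bounded above, he proved
\begin{equation}\label{thoma}
\rho^{(n)}_{N,\Gamma}\leq C\prod_{i<j}\min(1,r_{ij}^{\Gamma}),
\end{equation}
with an unspecified constant $C$ independent of $N$. Lagrange interpolation and subharmonicity, which we also use, were applied to the separation of particles by Ameur \cite{Am}.

The results are stated in the next section. Section \ref{secZ} fixes the notation, and Section \ref{secPauli} proves the basic inequality. The inclusion is constructed in Section \ref{secThin}, and its hypotheses are shown to be necessary in Section \ref{secNec}. Sections \ref{secRho} and \ref{secU} treat the $n$-body density and the energy.

\section{Summary of Results}
We say that a gas $\PP$ is a \textit{thinning} of a gas $\PP'$, and write $\PP\preceq\PP'$, if there are random configurations $Y$ of law $\PP$ and $X$ of law $\PP'$ on one probability space with $Y\subset X$ almost surely. The deletions may depend on the whole of $X$.

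\begin{theorem}\label{T1}
Let $\Gamma\geq2$ and $\Gamma'>0$ be real, and let $N,M\geq1$. If
\begin{equation}\label{cond}
m:=\Gamma/\Gamma'\ \mbox{is an integer},\qquad\Gamma'\leq2,\qquad M\geq m(N-1)+1,
\end{equation}
then
\begin{equation}\label{thin}
\PP^\sigma_{N,\Gamma}\preceq\PP^\sigma_{M,\Gamma'}\qquad\mbox{for every confining measure }\sigma .
\end{equation}
Conversely, if $N\geq2$ and $\Gamma'\neq\Gamma$, then (\ref{thin}) implies all three conditions in (\ref{cond}).
\end{theorem}

For the weights (\ref{weight}), keeping $\sigma$ fixed while dividing $\Gamma$ by $m$ amounts to multiplying $\rho_b$ by $m$. Taking $M=mN$, the neutral plasma at any $\Gamma\geq2$ thus consists of one in every $m$ particles of the neutral plasma at coupling $\Gamma/m\leq2$ on the same disk. In general neither gas is determinantal. When $\Gamma=2m$, the Dyson gas is a subset of the spectrum of a Ginibre matrix of size $m(N-1)+1$. In the other direction, the Ginibre spectrum is a subset of the gas at coupling $2/m$. Each inclusion orders the averages of all observables that increase when points are added.

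For the second result, let $\Phi_s=\int_0^St^se^{-t}dt$ and define, for points with $|z_i|^2<S$,
\[
k_S(z,w)=e^{-(|z|^2+|w|^2)/2}\sum_{j=0}^\infty\frac{(z\bar w)^j}{\Phi_j},
\qquad D_S(z_1,\ldots,z_n)=\det\big[k_S(z_i,z_j)\big]_{i,j=1}^n .
\]
Up to normalization, $k_S$ is the kernel of \cite{ST} with all orbitals filled. In particular $k_\infty(z,w)=e^{z\bar w-(|z|^2+|w|^2)/2}$ is the Ginibre kernel, and $D_\infty\leq1$ by Hadamard's inequality. Let $\rho^{(n)}_{N,\Gamma}$ be the $n$-body density at the physical positions $\vec r_1,\ldots,\vec r_n$, whose reduced positions are $z_1,\ldots,z_n$.

\begin{theorem}\label{T2}
Consider the hard or the soft disk. For every real $\Gamma\geq2$ and all $1\leq n\leq N$,
\begin{equation}\label{upper}
\rho^{(n)}_{N,\Gamma}(\vec r_1,\ldots,\vec r_n)\leq\Big(\frac{\Gamma\rho_b}{2}\Big)^nD_S(z_1,\ldots,z_n)^{\Gamma/2}.
\end{equation}
For $0<\Gamma\leq2$, with $\rho_b$ and the $n$ positions held fixed,
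\begin{equation}\label{lower}
\liminf_{N\to\infty}\rho^{(n)}_{N,\Gamma}(\vec r_1,\ldots,\vec r_n)\geq\Big(\frac{\Gamma\rho_b}{2}\Big)^nD_\infty(z_1,\ldots,z_n)^{\Gamma/2}.
\end{equation}
\end{theorem}

For the Dyson gas with $\Gamma\geq2$ the first two cases are
\[
\rho^{(1)}_{N,\Gamma}\leq\frac{\Gamma\rho_b}{2},\qquad
\rho^{(2)}_{N,\Gamma}\leq\Big(\frac{\Gamma\rho_b}{2}\Big)^2\Big(1-e^{-\pi\rho_b\Gamma r_{12}^2/2}\Big)^{\Gamma/2}.
\]
For odd $\Gamma/2$ the first is the familiar Pauli bound in the lowest Landau level. The factor $\Gamma\rho_b/2$ is the smallest one valid for all $N$, since equality holds at the origin for $N=1$. At $\Gamma=2$ the bound becomes an equality for every $n$ as $N\to\infty$.

Unlike Eq.~(\ref{thoma}), the bound (\ref{upper}) is explicit in $n$ and $\Gamma$, so it can be used with $n=N$. This gives the second part of the next theorem.

\begin{theorem}\label{T3}
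Let $\lambda_j=(N-j)\Gamma/2$. On the hard or soft disk,
\begin{equation}\label{root}
Z_{N,\Gamma}\geq\prod_{j=1}^N\Phi_{\lambda_j}\quad(\Gamma\geq2),\qquad
Z_{N,\Gamma}\leq\prod_{j=1}^N\Phi_{\lambda_j}\quad(0<\Gamma\leq2).
\end{equation}
On the soft disk, with $U_{min}=\min U_{inter}$, one has for all $N$ and all real $\Gamma\geq2$
\begin{equation}\label{energy}
0\leq U_{exc}-U_{min}\leq Nk_BT\,\big[2+\log(\Gamma/4)\big].
\end{equation}
\end{theorem}

For even $\Gamma$, the product in Eq.~(\ref{root}) is the term of the root partition in the expansion of \cite{TF,ST}. It remains a bound at couplings where that expansion does not exist.

\section{Partition function}\label{secZ}
Let $\sigma$ be a confining measure. For a list $A=(x_1,\ldots,x_n)$ of pinned charges, $0\leq n\leq N$, put
\[
Z_{N,\Gamma}(A)=\frac{1}{(N-n)!}\int|\Delta_N(A,z_1,\ldots,z_{N-n})|^\Gamma\prod_{i=1}^{N-n}d\sigma(z_i).
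\]
This number is finite. Since $\sigma$ has infinite support, it is positive exactly when the points of $A$ are distinct, which we assume from now on. The empty list gives $Z_{N,\Gamma}$, and $Z_{N,\Gamma}(A)/Z_{N,\Gamma}$ is the $n$-body density with respect to $\sigma^{\otimes n}$. For $n<N$ the density of the remaining charges is
\begin{equation}\label{cd}
a_{N,\Gamma}(x|A)=\frac{Z_{N,\Gamma}(A,x)}{Z_{N,\Gamma}(A)},\qquad\int a_{N,\Gamma}(x|A)\,d\sigma(x)=N-n .
\end{equation}
We shall compare it with a one-body quantity. Let $V_N(A)$ be the space of polynomials of degree less than $N$ that vanish on $A$. The reciprocal Christoffel function of this space is
\[
K_{N,\Gamma}(x|A)=\sup_{0\neq f\in V_N(A)}\frac{|f(x)|^\Gamma}{\int|f|^\Gamma d\sigma}.
\]
At $\Gamma=2$ it is well known that $a_{N,2}=K_{N,2}$. We now show that one half of this identity survives on each side of $\Gamma=2$.

\section{The Pauli principle for real exponents}\label{secPauli}
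\subsection{Creation and annihilation in $L^p$}
For a complex function $\Psi$ of $l\geq0$ variables write $\|\Psi\|_p^p=\frac1{l!}\int|\Psi|^pd\sigma^{\otimes l}$. If $\Psi$ is antisymmetric and $g$ is a function of one variable, define
\[
(g\wedge\Psi)(z_0,\ldots,z_l)=\sum_{j=0}^l(-1)^jg(z_j)\Psi(z_0,\ldots,\widehat{z_j},\ldots,z_l),
\qquad
\iota_g\Psi=\int g(z)\Psi(z,\cdot)\,d\sigma(z),
\]
where the hat marks an omitted variable and $\iota_g\Psi=0$ if $l=0$. Both functions are antisymmetric. We claim that
\begin{equation}\label{wedge}
\|g\wedge\Psi\|_p\leq\|g\|_p\|\Psi\|_p\qquad(0<p\leq2).
\end{equation}

For $p\leq1$, use $|\sum_jc_j|^p\leq\sum_j|c_j|^p$. The $l+1$ terms have the same integral, and $(l+1)/(l+1)!=1/l!$. For $p=2$, expanding the square gives $l+1$ equal diagonal terms and $l(l+1)$ equal cross terms, so that
\[
\|g\wedge\Psi\|_2^2=\|g\|_2^2\|\Psi\|_2^2-\|\iota_{\bar g}\Psi\|_2^2 .
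\]
This is the usual bound on a fermionic creation operator.

For $1<p<2$ we use the bilinear Riesz--Thorin theorem \cite[Theorems 4.4.1 and 5.1.1]{BL}. It states that a complex bilinear map of norm at most one from $L^1\times L^1$ to $L^1$, and from $L^2\times L^2$ to $L^2$, has norm at most one from $L^p\times L^p$ to $L^p$. (Interpolation is applied to permanents in a similar way in \cite{CLL}.) Antisymmetrization $\mathcal A$ is an average of isometries, so it is a contraction in $L^1$ and in $L^2$. The theorem therefore applies to $(g,\Psi)\mapsto g\wedge\mathcal A\Psi$, defined on all functions $\Psi$. This proves Eq.~(\ref{wedge}).

Now let $q\geq2$ and $q^*=q/(q-1)\in(1,2]$. If $\Psi$ and $\Theta$ are antisymmetric in $l+1$ and $l$ variables, then
\[
\frac1{l!}\int\Theta\;\iota_g\Psi\,d\sigma^{\otimes l}=\frac1{(l+1)!}\int(g\wedge\Theta)\,\Psi\,d\sigma^{\otimes(l+1)} .
\]
By H\"older's inequality and Eq.~(\ref{wedge}), the right side has modulus at most $\|g\|_{q^*}\|\Theta\|_{q^*}\|\Psi\|_q$. The choice $\Theta=\overline{\iota_g\Psi}\,|\iota_g\Psi|^{q-2}$ gives
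\begin{equation}\label{contr}
\|\iota_g\Psi\|_q\leq\|g\|_{q^*}\|\Psi\|_q\qquad(q\geq2).
\end{equation}
In both inequalities the constant is one, whatever the number of variables.

\subsection{Comparison with the Christoffel function}
Let $\Gamma\geq2$. Evaluation at $x$ is a linear functional of norm $K_{N,\Gamma}(x|A)^{1/\Gamma}$ on the subspace $V_N(A)$ of $L^\Gamma(\sigma)$. By the Hahn--Banach theorem there is a function $g$ with
\[
\|g\|_{\Gamma^*}^\Gamma=K_{N,\Gamma}(x|A),\qquad f(x)=\int gf\,d\sigma\quad\mbox{for all }f\in V_N(A).
\]
The function $\Psi=\Delta_N(A,\cdot)$ is antisymmetric and belongs to $V_N(A)$ in its first free variable. Hence $\iota_g\Psi=\Delta_N(A,x,\cdot)$, and Eq.~(\ref{contr}) reads $Z_{N,\Gamma}(A,x)\leq K_{N,\Gamma}(x|A)Z_{N,\Gamma}(A)$.

Let $0<\Gamma\leq2$ and $f\in V_N(A)$. The $N+1$ functions $f,1,z,\ldots,z^{N-1}$ are linearly dependent, so their determinant at the points $(A,x,z_1,\ldots,z_{N-n})$ vanishes. Expand it along the column of $f$. The points of $A$ do not contribute, and we are left with
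\[
f(x)\,\Delta_N(A,\cdot)=f\wedge\Delta_N(A,x,\cdot).
\]
Equation (\ref{wedge}) gives $|f(x)|^\Gamma Z_{N,\Gamma}(A)\leq\|f\|_\Gamma^\Gamma Z_{N,\Gamma}(A,x)$. We have shown that, for every confining measure and every $x\in\CC$,
\begin{equation}\label{key}
\boxed{\;a_{N,\Gamma}(x|A)\leq K_{N,\Gamma}(x|A)\ \ \mbox{if }\Gamma\geq2,\qquad
a_{N,\Gamma}(x|A)\geq K_{N,\Gamma}(x|A)\ \ \mbox{if }0<\Gamma\leq2.\;}
\end{equation}

\section{Thinning for real values of $\Gamma\geq2$}\label{secThin}
Assume (\ref{cond}). If $f\in V_N(A)$, then $f^m\in V_M(A)$ and $|f^m|^{\Gamma'}=|f|^\Gamma$. The two halves of Eq.~(\ref{key}) can therefore be joined:
\begin{equation}\label{chain}
a_{N,\Gamma}(x|A)\leq K_{N,\Gamma}(x|A)\leq K_{M,\Gamma'}(x|A)\leq a_{M,\Gamma'}(x|A).
\end{equation}
Ordered densities do not by themselves imply an inclusion. We use two further facts: Eq.~(\ref{chain}) holds for \textit{all} weights, and the number of particles is fixed. The use of a fixed number of particles to pass from one-point to global monotonicity goes back to Feder and Mihail \cite{FM}. The procedure below, which reveals particles while tilting the weight, is modelled on the localization schemes of Chen and Eldan \cite{CE}.

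\subsection{The selection rule}
For a bounded real Borel function $\varphi$, let $Z(A;\varphi)$ and $Z'(A;\varphi)$ denote $Z_{N,\Gamma}(A)$ and $Z_{M,\Gamma'}(A)$ computed with the confining measure $e^{-\varphi}\sigma$. Let $a(x|A,\varphi)$ and $b(x|A,\varphi)$ be the corresponding ratios (\ref{cd}). Both vanish for $x\in A$, and $0<a\leq b$ elsewhere by Eq.~(\ref{chain}). Fix $0<\kappa<1$ and define the rate
\[
u(x|A,\varphi)=\frac{\kappa a}{b-\kappa a}\quad(x\notin A),\qquad u(x|A,\varphi)=0\quad(x\in A).
\]
It satisfies
\begin{equation}\label{match}
0\leq u\leq\frac{\kappa}{1-\kappa},\qquad ub=\kappa(1+u)a .
\end{equation}

If $\varphi$ changes by $\delta$ in the supremum norm, the logarithm of each partition function changes by at most $M\delta$. Hence $\log(a/b)$ changes by at most $4M\delta$. The function $s\mapsto\kappa e^s/(1-\kappa e^s)$ is Lipschitz on $s\leq0$. It follows that $\varphi\mapsto u(\cdot|A,\varphi)$ is globally Lipschitz on the Banach space of bounded Borel functions, uniformly in $A$.

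A \textit{history} consists of times $0<t_1<\cdots<t_N$ and distinct points $y=(y_1,\ldots,y_N)$. Put $t_0=0$ and $A_t=(y_1,\ldots,y_n)$ for $t_n<t\leq t_{n+1}$. The equation
\begin{equation}\label{ode}
\partial_t\varphi_t=u_t:=u(\cdot|A_t,\varphi_t),\qquad\varphi_0=0,
\end{equation}
has a unique continuous solution, obtained by Picard iteration on each interval. The iteration also shows that $\varphi_t(x)$ is jointly measurable in $t$, $x$ and the history. Both $\varphi_t$ and $u_t$ depend only on the part of the history before time $t$. We can thus generate a random history in two ways.
\begin{itemize}
\item[(I)] Draw $X$ from $\PP^\sigma_{M,\Gamma'}$. Select each particle $x\in X$ not yet selected at rate $u_t(x)$, and stop after $N$ selections.
\item[(II)] Draw $Y$ from $\PP^\sigma_{N,\Gamma}$. Select each particle $x\in Y$ not yet selected at rate $1+u_t(x)$.
\end{itemize}
In both cases $t_j$ and $y_j$ are the time and position of the $j$-th selection. In (II) all rates are at least one. That procedure therefore ends almost surely, and the selected set is $Y$.

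\subsection{The law of the selected particles}
Write $u_j=u_{t_j}(y_j)$. By Eq.~(\ref{ode}), $\varphi_t(x)$ is the integrated rate at $x$ in (I). Given $X$, the probability density that $N$ specified particles are selected in a specified order at the times $t_j$ is therefore
\[
\prod_{j=1}^Nu_je^{-\varphi_{t_j}(y_j)}\prod_{x\in X\setminus y}e^{-\varphi_{t_N}(x)} .
\]
Sum over the $M!/(M-N)!$ choices of labels and integrate over the unselected particles. With respect to $\prod_jdt_j\,d\sigma(y_j)$, complete histories in (I) have the density
\[
P_{\rm I}=\frac{Z'(y;\varphi_{t_N})}{Z_{M,\Gamma'}}\prod_{j=1}^Nu_j\,e^{-\varphi_{t_j}(y_j)} .
\]
The same computation for (II), where $Z(y;\varphi)=|\Delta_N(y)|^\Gamma$, gives
\[
P_{\rm II}=\frac{Z(y;\varphi_{t_N})}{Z_{N,\Gamma}}\prod_{j=1}^N(1+u_j)\,e^{-t_j-\varphi_{t_j}(y_j)} .
\]

To compare them, fix a history and follow the ratio
\[
R_t=\frac{Z'(A_t;\varphi_t)/Z_{M,\Gamma'}}{Z(A_t;\varphi_t)/Z_{N,\Gamma}},\qquad R_0=1 .
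\]
For $t_n<t<t_{n+1}$, differentiation under the integral sign and Eqs.~(\ref{match}) and (\ref{cd}) give
\[
\frac{d}{dt}\log R_t=\int(u_ta-u_tb)\,e^{-\varphi_t}d\sigma\geq-\int a\,e^{-\varphi_t}d\sigma=-(N-n).
\]
The right side integrates over $[0,t_N]$ to $-\sum_jt_j$. When $y_j$ is added to the list, $R$ is multiplied by $b/a=\kappa(1+u_j)/u_j$. After the last selection we thus have
\[
R\geq\prod_{j=1}^N\kappa\,e^{-t_j}\,\frac{1+u_j}{u_j},\qquad\mbox{that is,}\qquad
\boxed{\;P_{\rm I}\geq\kappa^NP_{\rm II}.\;}
\]

Let $Y_\kappa$ be the $N$ particles selected in (I), listed in uniformly random order. If (I) never ends, use the first $N$ particles of $X$ instead. The law of $Y_\kappa$ is at least $\kappa^N\PP^\sigma_{N,\Gamma}$. Its total variation distance from $\PP^\sigma_{N,\Gamma}$ is therefore at most $1-\kappa^N$.

The law of $X$ does not depend on $\kappa$, so the laws of $(Y_\kappa,X)$ on $\CC^N\times\CC^M$ are tight. They are carried by the closed set on which the first list is a rearranged sublist of the second. Any weak limit point as $\kappa\to1$ is carried by the same set and has marginals $\PP^\sigma_{N,\Gamma}$ and $\PP^\sigma_{M,\Gamma'}$. This proves that (\ref{cond}) implies (\ref{thin}).

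\section{Necessity of the conditions on $\Gamma'$ and $M$}\label{secNec}
Assume (\ref{thin}) with $N\geq2$ and $\Gamma'\neq\Gamma$. We need only one consequence: any Borel set is at least as likely to be occupied in the second gas as in the first.

Let $\omega_r$ be the uniform probability on the circle $|z|=r$. Let $\tau$ be a confining measure with compact support in $\CC\setminus\{0\}$. Choose $\alpha_-<\alpha_+$, neither of them an integer multiple of $\Gamma$ or $\Gamma'$, and consider for large $L$
\[
\sigma=L^{\alpha_-}\omega_{1/L}+\tau+L^{-\alpha_+}\omega_L .
\]
Take a gas of $n$ particles at coupling $s\in\{\Gamma,\Gamma'\}$. A pair on the small circle contributes a factor $L^{-s}$, and a pair with a member on the large circle contributes $L^s$. The sector with $n_-$ particles on the small circle and $n_+$ on the large one therefore has weight $(c+o(1))L^E$, with $c>0$ and
\[
E=\sum_{j=0}^{n_--1}(\alpha_--sj)+\sum_{j=n-n_+}^{n-1}(sj-\alpha_+).
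\]
This exponent has a unique maximum, reached when the sums contain exactly their positive terms. With probability tending to one, the numbers of particles on the small circle and on the support of $\tau$ are thus
\[
n_-=\#\{0\leq j<n:\ sj<\alpha_-\},\qquad n_0=\#\{0\leq j<n:\ \alpha_-<sj<\alpha_+\}.
\]
The rescaled factors between different groups converge uniformly. Hence the law of the $n_0$ middle particles converges in total variation to the gas at coupling $s$ with weight $|z|^{sn_-}\tau$.

Suppose that $j\Gamma\notin\{0,\Gamma',\ldots,(M-1)\Gamma'\}$ for some $1\leq j\leq N-1$. Take for $(\alpha_-,\alpha_+)$ a short interval around $j\Gamma$. In the limit the first gas occupies the support of $\tau$ and the second does not, a contradiction. The case $j=1$ shows that $m=\Gamma/\Gamma'$ is an integer, so $m\geq2$. The case $j=N-1$ gives $M-1\geq m(N-1)$.

It remains to show that $\Gamma'\leq2$. Choose $0<\alpha_-<\Gamma'$, $\Gamma<\alpha_+<\Gamma+\Gamma'$ and $\tau=\omega_1+\epsilon\omega_r$ with $r>1$. As $L\to\infty$, the first gas has one middle particle, with weight $|z|^\Gamma\tau$. The second has $m$ of them, with weight $|z|^{\Gamma'}\tau$. To first order in $\epsilon$, the probabilities that the circle $|z|=r$ is occupied are respectively
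\[
\epsilon\,r^\Gamma\qquad\mbox{and}\qquad
\frac{\epsilon\,r^{\Gamma'}}{(m-1)!\,C_m}\int|\Delta_{m-1}|^{\Gamma'}\prod_{i=1}^{m-1}|r-z_i|^{\Gamma'}d\omega_1(z_i).
\]
Here $C_l$ is Dyson's circular integral \cite[Chapter 4]{Fbook}. With $\nu=\Gamma'/2$ and $\mathbf\Gamma$ the gamma function, it equals
\[
C_l=\frac1{l!}\int|\Delta_l|^{\Gamma'}d\omega_1^{\otimes l}=\frac{\mathbf\Gamma(1+l\nu)}{l!\,\mathbf\Gamma(1+\nu)^l}.
\]
Letting $\epsilon\to0$ and then $r\to\infty$, we obtain $C_m/C_{m-1}\leq1$. This ratio equals one at $\nu=1$. Its logarithmic derivative in $\nu$ is
\[
m\psi(1+m\nu)-\psi(1+\nu)-(m-1)\psi(1+(m-1)\nu),
\]
which is positive because the digamma function $\psi$ is strictly increasing. Hence $\nu\leq1$, and Theorem \ref{T1} is proved.

\section{The $n$-body density function}\label{secRho}
We return to $\sigma=\sigma_S$. Since $d^2z/\pi=(\Gamma\rho_b/2)\,d^2r$, at distinct points we have
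\begin{equation}\label{tele}
\rho^{(n)}_{N,\Gamma}(\vec r_1,\ldots,\vec r_n)=\prod_{j=1}^n\frac{\Gamma\rho_b}{2}\,e^{-|z_j|^2}\,a_{N,\Gamma}(z_j|z_1,\ldots,z_{j-1}).
\end{equation}
If two points coincide, both sides of Eqs.~(\ref{upper}) and (\ref{lower}) vanish.

Let $\mathcal F_S$ be the Hilbert space of functions that are holomorphic on $\{|z|^2<S\}$ and square integrable for $\sigma_S$. It has the orthonormal basis $z^j/\sqrt{\Phi_j}$. Thus $D_S$ is the Gram determinant of the functionals $g\mapsto e^{-|x|^2/2}g(x)$, and the usual formula for the distance to a span gives
\begin{equation}\label{gram}
\max_{0\neq g\in\mathcal F_S,\ g|_A=0}\frac{e^{-|x|^2}|g(x)|^2}{\int|g|^2d\sigma_S}=\frac{D_S(A,x)}{D_S(A)},
\end{equation}
with $D_S=1$ on the empty list.

To change the exponent, we centre the Gaussian weight at $x$. Put $d\gamma_x=\mathbf 1_{\{|z|^2<S\}}e^{-|z-x|^2}d^2z/\pi$. For any $s>0$, completing the square gives
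\begin{equation}\label{gauge}
\frac{e^{-|x|^2}|f(x)|^s}{\int|f|^sd\sigma_S}=\left(\frac{|h(x)|}{\|h\|_{L^s(\gamma_x)}}\right)^s
\qquad\mbox{where }f(z)=h(z)\,e^{2\bar x(z-x)/s}.
\end{equation}
The functions $f$ and $h$ have the same zeros. The mass of $\gamma_x$ is at most one, so $\|h\|_{L^s(\gamma_x)}$ is nondecreasing in $s$ by H\"older's inequality.

\subsection{The case $\Gamma\geq2$}
Let $0\neq f\in V_N(A)$, and define $h$ by Eq.~(\ref{gauge}) with $s=\Gamma$. Replacing $\|h\|_{L^\Gamma(\gamma_x)}$ by $\|h\|_{L^2(\gamma_x)}$ can only increase the right side. The function $g=he^{\bar x(z-x)}$ belongs to $\mathcal F_S$ and vanishes on $A$. We may therefore use Eq.~(\ref{gauge}) with $s=2$ and then Eq.~(\ref{gram}). Taking the supremum over $f$ and using Eq.~(\ref{key}), we find
\begin{equation}\label{step}
\boxed{\;e^{-|x|^2}a_{N,\Gamma}(x|A)\leq e^{-|x|^2}K_{N,\Gamma}(x|A)\leq\left[\frac{D_S(A,x)}{D_S(A)}\right]^{\Gamma/2}.\;}
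\end{equation}
When this is inserted in Eq.~(\ref{tele}), the product telescopes to Eq.~(\ref{upper}).

\subsection{The case $\Gamma\leq2$}
Since $\sigma_S\leq\sigma_\infty$, the function $K_{N,\Gamma}$ of the hard disk is at least that of the soft disk. It suffices to bound the latter from below.

Let $x\notin A$. For $S=\infty$ the maximizer $g$ in Eq.~(\ref{gram}) is a linear combination of the functions $e^{\bar wz}$ with $w\in A\cup\{x\}$. Put $h=ge^{-\bar x(z-x)}$ and $f=he^{2\bar x(z-x)/\Gamma}$. Now $\|h\|_{L^\Gamma(\gamma_x)}\leq\|h\|_{L^2(\gamma_x)}$, so Eq.~(\ref{gauge}) gives
\[
\frac{e^{-|x|^2}|f(x)|^\Gamma}{\int|f|^\Gamma d\sigma_\infty}\geq\left[\frac{D_\infty(A,x)}{D_\infty(A)}\right]^{\Gamma/2}.
\]
Write $f(z)=f_1(z)\prod_{w\in A}(z-w)$. The function $f_1$ is entire of exponential type, so its Taylor polynomials obey a common bound $Ce^{C|z|}$. Truncating $f_1$ produces elements of $V_N(A)$ that converge to $f$ pointwise and, by dominated convergence, in $L^\Gamma(\sigma_\infty)$. With Eq.~(\ref{key}) this gives, on both disks,
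\[
\boxed{\;\liminf_{N\to\infty}e^{-|x|^2}a_{N,\Gamma}(x|A)\geq\left[\frac{D_\infty(A,x)}{D_\infty(A)}\right]^{\Gamma/2}.\;}
\]
Equation (\ref{tele}) now yields Eq.~(\ref{lower}), and Theorem \ref{T2} is proved.

\section{Root partition and excess energy}\label{secU}
Keep $S$ fixed and apply Eq.~(\ref{key}) to $l$ particles with $A$ empty. Divide by $|x|^{\Gamma(l-1)}$ and let $x\to\infty$. By dominated convergence the left side tends to $Z_{l-1,\Gamma}/Z_{l,\Gamma}$, where $Z_{0,\Gamma}=1$.

On the compact set of polynomials $f\in V_l(\emptyset)$ with $\|f\|_\Gamma=1$, the quotient $f(x)/x^{l-1}$ tends uniformly to the coefficient of $z^{l-1}$. The right side therefore tends to the reciprocal of $\min\int|f|^\Gamma d\sigma_S$, taken over monic $f$ of degree $l-1$. For such $f$ the function $|z^{l-1}f(1/z)|^\Gamma$ is subharmonic and equals one at the origin. The mean of $|f|^\Gamma$ on $|z|=r$ is thus at least $r^{\Gamma(l-1)}$, with equality for $f=z^{l-1}$. Hence the minimum is $\Phi_{(l-1)\Gamma/2}$. Multiplying over $l=1,\ldots,N$ proves Eq.~(\ref{root}).

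Finally, consider the soft disk with $\Gamma\geq2$. Let $p$ be the density of $\PP^{\sigma_\infty}_{N,\Gamma}$ with respect to $\prod_id^2z_i/\pi$. It is proportional to $e^{-U_{inter}/k_BT}$, so
\[
\frac{U_{exc}-U_{min}}{k_BT}=\log\max p-\langle\log p\rangle .
\]
Equation (\ref{upper}) with $n=N$ gives $\max p\leq1/N!$. Rescaling the positions in $Z_{N,\Gamma}$ gives the second moment \cite[Section 4]{ST}
\[
v:=\langle|z_1|^2\rangle=1+(N-1)\frac\Gamma4\leq(N+1)\frac\Gamma4 .
\]
The relative entropy of $p$ with respect to $\prod_iv^{-1}e^{-|z_i|^2/v}$ is nonnegative, which means that $-\langle\log p\rangle\leq N(1+\log v)$. Since $(N+1)^N/N!=\prod_{k=1}^N(1+1/k)^k\leq e^N$, we conclude that
\[
\boxed{\;\frac{U_{exc}-U_{min}}{k_BT}\leq N(1+\log v)-\log N!\leq N\Big[2+\log\frac\Gamma4\Big].\;}
\]
The lower bound in Eq.~(\ref{energy}) is trivial, and Theorem \ref{T3} is proved.

\section{Concluding remarks}
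The link with the Ginibre ensemble found in \cite{ST} for odd $\Gamma/2$ extends, as an inequality between all correlation functions, to every real $\Gamma\geq2$. Every such plasma is also an exact subconfiguration of a plasma with coupling at most two. Both facts come from Eq.~(\ref{key}), in which $\Gamma=2$ separates the exponents for which creation is a contraction from those for which annihilation is.

Some questions remain open here. For $\Gamma>2$ not even, Theorem \ref{T1} rules out an inclusion in the $\Gamma'=2$ gas that is valid for all weights, but it does not decide the Gaussian weight alone. We have not proved that the conditions (\ref{cond}) suffice when $\Gamma<2$. The selection rule is explicit up to an error $1-\kappa^N$, but its rates involve partition functions, so it is not a fast sampling method. Finally, the harmonic approximation suggests that the logarithm in Eq.~(\ref{energy}) can be removed.

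\end{document}
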